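# A Short Proof of Global Convergence for DP-GRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the accuracy of DP-GRAMS, a clipped and noisy mean-shift algorithm for estimating the modes of a density. Its global convergence theorem states that, with probability at least $1-1/n$, every mode is recovered with mean squared error of order $(\log n/n)^{4/(d+6)}+(\mathrm{polylog}(n,\delta)/(n^2\varepsilon^2))^{2/(d+3)}$. We give a short, self-contained proof under the original assumptions. The proof compares each update with a gradient step on the true log-density, so the Hessian and the modes of the kernel estimator never appear. One inequality for the Gaussian kernel controls both the sampling error and the minibatch error. The only result quoted is Bernstein's inequality.

## 1 Introduction

The modes of a density locate the subpopulations in a data set, and mean shift (Fukunaga and Hostetler (1975); Cheng (1995)) is the classical way to find them. With sensitive data in mind, Anonymous (2026), cited below as [A], proposed DP-GRAMS. This algorithm runs mean shift from randomly chosen data points, using minibatches, clipping and Gaussian noise. The main result, [A, Theorem 4.4], says that with probability at least $1-1/n$, each mode $\mu_j$ has a run whose last iterate satisfies

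$$
\mathbb E\big[\|x_T-\mu_j\|^2\mid X_1,\dots,X_n\big]\le C\Big(\frac{\log n}{n}\Big)^{4/(d+6)}+\Big(\frac{\mathrm{polylog}(n,\delta)}{n^2\varepsilon^2}\Big)^{2/(d+3)}.
$$

The analysis in [A] rests on uniform approximation of the log-density and its first two derivatives by their kernel estimates. We prove the theorem with less, using three observations.

1. Curvature is needed only for the true log-density. Its gradient step is a contraction, and everything else is an additive error. No second derivative has to be estimated.
2. The squared contribution of a data point to the estimator and its gradient is bounded by a multiple of its kernel weight. A bound on the density therefore bounds all variances, and one lemma serves for both the sample and the minibatch.
3. A run leaves its basin only if a single error is large, and clipping limits the cost of that event. No projection, stopping time or martingale inequality is needed.

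The argument is related to three lines of work.

- **Private mode estimation.** The algorithm, the rate, and the division into local convergence and initialization come from [A]. The closest other work is Bhattacharjee and Auddy (2026). They treat a modified algorithm under Hölder smoothness, add a private initialization, and prove lower bounds. Their analysis also uses uniform control of the estimator and its derivatives, assuming a bounded density and $nh^{d+4}/\log n\to\infty$. Both papers defer their proofs to appendices that we have not seen, so our comparison is with the ingredients announced in their main texts.
- **Perturbed contractions.** Comparing a sample iteration with a contractive population iteration, and keeping it in a ball by induction, is the method of Balakrishnan et al. (2017) for EM. Related confinement arguments for noisy gradient descent appear in Avella-Medina et al. (2023) and, with biased gradients, in Sopa et al. (2025). We borrow this method.
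- **Kernel estimators and mean shift.** Our Taylor expansion and covering argument are standard; see Tsybakov (2008) for background. Convergence of mean shift without added noise is studied by Arias-Castro et al. (2016) and Yamasaki and Tanaka (2024).

The theorem concerns accuracy only. The privacy guarantee in [A] is a separate statement, which we neither use nor assert.

**Organization.** Section 2 collects notation and tools, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 concludes. Complete proofs are in the supplement following the references.

## 2 Background

### 2.1 Kernel Density Estimation

Let $\mathcal X=(X_1,\dots,X_n)$, with $n\ge3$, be an i.i.d. sample from a density $p$ on $\mathbb R^d$. For $K(u)=(2\pi)^{-d/2}e^{-\|u\|^2/2}$ and a bandwidth $h>0$, put

$$
\hat p(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big),\qquad g_i(x)=\frac{X_i-x}{h^{d+2}}K\Big(\frac{X_i-x}h\Big).
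$$

Then $\nabla\hat p=n^{-1}\sum_ig_i$. We treat the estimator and its gradient together through the vector

$$
Y_x(y)=h^{-d}K(u)\,(1,u)\in\mathbb R^{1+d},\qquad u=(y-x)/h.
$$

The last $d$ coordinates of $Y_x(X_i)$ are $hg_i(x)$, and

$$
\frac1n\sum_{i=1}^nY_x(X_i)=\big(\hat p(x),\,h\nabla\hat p(x)\big). \tag{1}
$$

Since $1+\|u\|^2\le2e^{\|u\|^2/2}$, we have $(1+\|u\|^2)K(u)\le2(2\pi)^{-d/2}<1$. This gives the key inequality

$$
\|Y_x(y)\|^2\le h^{-2d}K(u)\le h^{-2d}. \tag{2}
$$

Its middle term is $h^{-d}$ times the first coordinate of $Y_x(y)$.

### 2.2 Mean Shift as Gradient Ascent

Write $\ell=\log p$ and $\hat\ell=\log\hat p$. Mean shift moves $x$ by $h^2\nabla\hat\ell(x)$. This vector is the average of the contributions $q_i(x)=h^2g_i(x)/\hat p(x)$.

### 2.3 Bernstein's Inequality

By *$N$ draws* we mean either $N$ independent draws from a distribution, or $N$ uniform draws without replacement from a finite population. Let $\bar W$ be the mean of $N$ draws of a real variable $W$ with $|W-\mathbb EW|\le a$ and $\operatorname{Var}W\le w$. Then, for $s>0$,

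$$
\operatorname{Var}\bar W\le\frac{\operatorname{Var}W}N,\qquad
\Pr\big(|\bar W-\mathbb EW|>s\big)\le2\exp\Big(-\frac{Ns^2}{2w+2as/3}\Big). \tag{3}
$$

See Boucheron et al. (2013, Chapter 2) for independent draws. The bounds carry over to sampling without replacement by Hoeffding (1963, Theorem 4); see also Bardenet and Maillard (2015).

## 3 DP-GRAMS Algorithm

We recall the algorithm of [A], with parameters $\varepsilon>0$, $\delta\in(0,1)$, $p_0\in(0,1)$, a batch size $m\le n$, and $T$ iterations.

**Initialization.** The pool $\mathcal I$ contains each data point independently with probability $p_0$. The pseudocode in [A] instead takes a uniformly random subsample of size $\max(1,\lfloor np_0\rfloor)$. We allow either rule.

**Noisy Gradient Ascent.** From each $x_0\in\mathcal I$, iterate

$$
x_{t+1}=x_t+\eta\Big(\frac1m\sum_{i\in\mathcal B_t}\operatorname{clip}\big(q_i(x_t)\big)+z_t\Big),\qquad 0\le t<T. \tag{4}
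$$

Here $\mathcal B_t$ is a fresh uniform $m$-subset of $[n]$, the noise $z_t\sim\mathcal N(0,\sigma^2I_d)$ is also fresh, and $\operatorname{clip}(q)=q\min(1,C_*/\|q\|)$. The calibration is

$$
C_*=\frac{h^{1-d}}{p_{\min}V_d},\qquad
\varepsilon_{\rm iter}=\frac{\varepsilon}{\sqrt{8T\log(2/\delta)}},\qquad
\sigma=\frac{C_*\sqrt{8\log\frac{2.5mT}{n\delta}}}{m\log\big(1+\frac nm(e^{\varepsilon_{\rm iter}}-1)\big)}. \tag{5}
$$

In (5), $V_d$ is the volume of the unit ball, and $p_{\min}$ is the lower bound in Assumption 1 below. As in [A], the results concern the iterates $x_T$ before nearby outputs are merged.

**Correlated Noise.** The noise is correlated across runs. Given $\mathcal X$ and $\mathcal I$, however, each single run has the law described in (4), and this is all we use. We write $\mathbb E[\,\cdot\mid\mathcal X]$ for the average over batches and noise, with the data and the starting point held fixed.

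## 4 Theory

The assumptions are those of [A].

**Assumption 1 (Model).** The density $p$ has modes $\mu_1,\dots,\mu_k$. On each closed ball $\overline B(\mu_j,r_j)$, it is $C^3$ with bounded derivatives up to order three, and $p\ge p_{\min}>0$.

**Assumption 2 (Bandwidth).** As $n\to\infty$, $h\downarrow0$ and $nh^{d+4}\to\infty$.

**Assumption 3 (Hessian).** For each $j$, $\alpha_j:=-\lambda_{\max}(\nabla^2\ell(\mu_j))>0$, and $\nabla^2\ell$ is $L_j$-Lipschitz on $\overline B(\mu_j,r_j)$.

**Assumption 4 (Radius).** For each $j$, $0<r_j\le\min\{\alpha_j/(2L_j),\ \frac12\min_{i\ne j}\|\mu_i-\mu_j\|\}$.

Let $\alpha=\min_j\alpha_j$, and let $\Lambda$ be the maximum of $\|\nabla^2\ell\|$ over the $k$ balls. We write the step size as

$$
\eta=\gamma/h^2,\qquad\text{for any fixed }\gamma\in(0,2/\Lambda).
$$

This scaling cancels the factor $h^2$ in $q_i$; see Remark 1.

Assumptions 3 and 4 give $-\Lambda I\preceq\nabla^2\ell\preceq-\frac\alpha2I$ on each ball. There the Jacobian of $x\mapsto x+\gamma\nabla\ell(x)$ has norm at most

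$$
\rho:=\max\{1-\gamma\alpha/2,\ \gamma\Lambda-1\}\in(0,1).
$$

This map fixes $\mu_j$, so

$$
\|x+\gamma\nabla\ell(x)-\mu_j\|\le\rho\|x-\mu_j\|\qquad\text{for }x\in\overline B(\mu_j,r_j). \tag{6}
$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $p$, $d$, $p_{\min}$, $\gamma$ and the radii, but not on $n,m,h,T,\varepsilon,\delta$ or the data.

### 4.1 Utility Guarantees

The first lemma is used twice: when the sample is drawn from $p$, and when a batch is drawn from the sample.

**Lemma 1 (Sampling error).** *Fix $x$, and let $\bar Y$ be the mean of $Y_x$ over $N$ draws. Suppose the first coordinate of $\mathbb E\bar Y$ is at most $M$. Then, for $0<s\le1$,*

$$
\mathbb E\|\bar Y-\mathbb E\bar Y\|^2\le\frac M{Nh^d},\qquad
\Pr\big(\|\bar Y-\mathbb E\bar Y\|>s\big)\le2(d+1)\exp\Big(-\frac{Nh^ds^2}{2(d+1)(M+1)}\Big).
$$

Let $\mathcal G_j(R,b)$ be the event that

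$$
|\hat\ell(x)-\ell(x)|+\|\nabla\hat\ell(x)-\nabla\ell(x)\|\le b\qquad\text{for all }x\in\overline B(\mu_j,R).
$$

The statistical error and the variance added by the algorithm are measured, respectively, by

$$
b_n=h^2+\sqrt{\frac{\log n}{nh^{d+2}}},\qquad v_n=\frac1{mh^{d+2}}+\frac{\sigma^2}{h^4}.
$$

**Lemma 2 (Good event).** *Suppose Assumption 1 holds, and fix $0<R<r_j$. There are $c,C>0$ such that $\Pr(\mathcal G_j(R,Cb_n))\ge1-n^{-2}$ whenever $b_n\le c$.*

**Theorem 4.1 (Local convergence).** *Suppose Assumptions 1, 3 and 4 hold, and fix $0<R\le r_j$. There are $c_0,C>0$ with the following property. If $h+b+v_n\log n\le c_0$ and $T\le n$, then for every sample in $\mathcal G_j(R,b)$ and every $x_0\in\overline B(\mu_j,R)$,*

$$
\mathbb E\big[\|x_T-\mu_j\|^2\mid\mathcal X\big]\le C\big(\rho^{2T}+b^2+v_n\big).
$$

### 4.2 Initialization

No regularity is assumed outside the balls $\overline B(\mu_j,r_j)$, so the kernel estimator may be inaccurate at their boundaries. We therefore use the smaller balls

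$$
B_j=\overline B(\mu_j,2^{-1/d}r_j).
$$

Let $p_j=\Pr(X_1\in\overline B(\mu_j,r_j))$. The sample size condition of [A, Proposition 4.3], with its constant taken to be $8$, also suffices for the smaller balls.

**Proposition 4.2 (Coverage).** *Suppose Assumptions 1, 3 and 4 hold, and*

$$
np_0\min_jp_j\ge8\log(kn). \tag{7}
$$

*Then $\mathcal I$ meets every $B_j$ with probability at least $1-n^{-2}$.*

For the main theorem, take $n/\log n\le m\le n$ and $T=\lceil A\log n\rceil$, where $A\ge\max\{1,1/(2\log(1/\rho))\}$ is any constant. Use the bandwidth of [A], with its logarithmic factor made explicit:

$$
h\asymp\max\Big\{\Big(\frac{\log n}n\Big)^{\frac1{d+6}},\Big(\frac{\mathcal L}{n^2\varepsilon^2}\Big)^{\frac1{2d+6}}\Big\},\qquad
\mathcal L=T(\log n)^3\log\frac2\delta\,\log\frac{2.5mT}{n\delta}. \tag{8}
$$

Constants may now also depend on those implicit in (8). The parameters $\varepsilon$, $\delta$ and $p_0$ may vary with $n$.

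**Theorem 4.3 (Global convergence; [A, Theorem 4.4]).** *Suppose Assumptions 1–4 and (7) hold. For all sufficiently large $n$, with probability at least $1-n^{-1}$, every $j\in[k]$ has a starting point $x_0\in\mathcal I$ whose run satisfies*

$$
\mathbb E\big[\|x_T-\mu_j\|^2\mid\mathcal X\big]\le C\Big(\frac{\log n}n\Big)^{4/(d+6)}+\Big(\frac{C\mathcal L}{n^2\varepsilon^2}\Big)^{2/(d+3)}.
$$

*In fact, every $x_0\in\mathcal I\cap B_j$ has this property.*

**Remark 1 (Tuning).** The statement in [A] leaves $m$ and $\eta$ unspecified. Our range for $m$ includes the full batch and the choice $\lceil n/\log n\rceil$ used in its experiments. Theorem 4.1 gives the bound for other batch sizes.

Local convergence in $O(\log n)$ steps requires $\eta$ to grow. Even with a full batch and no noise, a step inside the ball has length $O(\eta h^2)$ on the good event. Moving a constant distance thus takes at least $c/(\eta h^2)$ steps. Our $\gamma$ is the step size on the score $\nabla\hat\ell$, which is also the normalization of Bhattacharjee and Auddy (2026).

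**Remark 2 (The local theorem of [A]).** The event in [A, equation (5)] is printed with gradient bias $h$, whereas the rate stated there corresponds to $h^2$, the order proved in Lemma 2. Read with $h^2$, that event is contained in $\mathcal G_j(r_j,Cb_n)$. Theorem 4.1 with $R=r_j$ and the calculation in Section S.5 then give [A, Theorem 4.2] as well. Theorem 4.3 does not depend on this reading.

## 5 Conclusion

Global convergence of DP-GRAMS follows from the population contraction (6) and the kernel inequality (2). The proof covers the algorithm with its clipping, minibatches and unbounded noise, and it needs no bound on the density away from the modes. Inequality (2) uses the positivity of the kernel. The higher-order kernels of Bhattacharjee and Auddy (2026) would need a substitute for it, and we have not treated that setting.

## References

Anonymous (2026). DP-GRAMS: Differentially private gradient ascent-based mean shift for mode estimation. Submission to AISTATS 2026. Cited as [A].

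Arias-Castro, E., Mason, D., and Pelletier, B. (2016). On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *Journal of Machine Learning Research*, 17.

Avella-Medina, M., Bradshaw, C., and Loh, P.-L. (2023). Differentially private inference via noisy optimization. *Annals of Statistics*, 51(5). arXiv:2103.11003.

Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1). arXiv:1408.2156.

Bardenet, R. and Maillard, O.-A. (2015). Concentration inequalities for sampling without replacement. *Bernoulli*, 21(3).

Bhattacharjee, A. and Auddy, A. (2026). Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

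Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17(8).

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 21(1).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301).

Sopa, G., Marusic, J., Avella Medina, M., and Cunningham, J. P. (2025). Differentially private hyperparameter tuning using local Bayesian optimization. arXiv:2502.06044.

Tsybakov, A. B. (2008). *Introduction to Nonparametric Estimation*. Springer.

Yamasaki, R. and Tanaka, T. (2024). Convergence analysis of mean shift. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 46(10).

## Supplement: Proofs

### S.1 Proof of Lemma 1

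By (2), a single draw satisfies $\|Y_x\|\le h^{-d}$ and $\mathbb E\|Y_x\|^2\le Mh^{-d}$. Summing the variance bound in (3) over the coordinates gives the first claim.

For the second, apply the tail bound in (3) to each of the $d+1$ coordinates at level $s/\sqrt{d+1}\le1$, with $a=2h^{-d}$ and $w=Mh^{-d}$. A union bound finishes the proof. ∎

### S.2 Proof of Lemma 2

Let $B=\overline B(\mu_j,R)$ and $\tau=r_j-R>0$. We may assume $b_n\le1$, so that $h\le1$ and $h^{-d-1}\le n$.

**Bias.** For $x\in B$, let $P_x(w)$ be the second-order Taylor polynomial of $w\mapsto p(x+w)$ at $0$. Taylor's theorem applies for $\|w\|\le\tau$, while $|P_x(w)|\le C\|w\|^3$ for $\|w\|>\tau$. Hence, for all $w$,

$$
|p(x+w)-P_x(w)|\le C\|w\|^3+p(x+w)\mathbf 1\{\|w\|>\tau\}.
$$

In $\mathbb EY_x(X_1)=\int Y_x(x+w)\,p(x+w)\,dw$, replace $p(x+w)$ by $P_x(w)$. By (2) and $\int p=1$, the resulting error has norm at most

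$$
Ch^3+\sup_{\|w\|>\tau}\|Y_x(x+w)\|\le Ch^3+h^{-d}e^{-\tau^2/(4h^2)}\le Ch^3.
$$

The kernel has identity covariance and vanishing odd moments. Integrating the polynomial therefore gives, uniformly on $B$,

$$
\mathbb EY_x(X_1)=\Big(p(x)+\tfrac{h^2}2\operatorname{tr}\nabla^2p(x),\ h\nabla p(x)\Big)+O(h^3). \tag{9}
$$

**Fluctuation.** Let $D(x)=n^{-1}\sum_iY_x(X_i)-\mathbb EY_x(X_1)$. The map $u\mapsto K(u)(1,u)$ has bounded derivative, so $D$ is Lipschitz with constant $Ch^{-d-1}\le Cn$.

Take an $n^{-2}$-net of $B$ with at most $Cn^{2d}$ points. By (9), Lemma 1 applies at each of them with $N=n$ and $M=C$. Use the level

$$
s=C_1\sqrt{\frac{\log n}{nh^d}}\le C_1hb_n.
$$

Choose $C_1$ large, and then require $b_n\le1/C_1$, so that $s\le1$. The probability that $\|D\|>s$ somewhere on the net is at most $Cn^{2d-cC_1^2}\le n^{-2}$. Outside that event,

$$
\sup_B\|D\|\le s+C/n\le Chb_n.
$$

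With (1) and (9), this gives $|\hat p-p|+\|\nabla\hat p-\nabla p\|\le Cb_n$ on $B$.

**Logarithms.** For $b_n$ small enough, it follows that $\hat p\ge p_{\min}/2$ on $B$. The lemma now follows from

$$
|\hat\ell-\ell|\le\frac{2|\hat p-p|}{p_{\min}},\qquad
\nabla\hat\ell-\nabla\ell=\frac{(\nabla\hat p-\nabla p)-(\hat p-p)\nabla\ell}{\hat p}.\qquad∎
$$

### S.3 Proof of Theorem 4.1

Fix the sample and $x_0$, and write $\mu=\mu_j$ and $B=\overline B(\mu,R)$. All probabilities in this proof refer to the batches and the noise. We take $c_0\le\log2$ and decrease it as needed. On $B$,

$$
p_{\min}/2\le e^{-b}p_{\min}\le\hat p\le C.
$$

**Clipping is inactive on $B$.** The function $\|u\|K(u)$ is largest on the unit sphere. Let $K_1$ be its value there. Since $K\ge K_1$ on the unit ball, $V_dK_1\le\int_{\|u\|\le1}K<1$. For small $c_0$ and $x\in B$, we therefore have

$$
\|q_i(x)\|\le\frac{h^{1-d}K_1}{\hat p(x)}\le e^bV_dK_1C_*\le C_*.
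$$

**One step.** When $x_t\in B$, the update (4) thus reads $x_{t+1}=x_t+\gamma\nabla\ell(x_t)+\gamma\xi_t$, where

$$
\xi_t=(\nabla\hat\ell-\nabla\ell)(x_t)+\frac{\frac1m\sum_{i\in\mathcal B_t}g_i(x_t)-\nabla\hat p(x_t)}{\hat p(x_t)}+\frac{z_t}{h^2}.
$$

When $x_t\notin B$, define $\xi_t=0$. Put $\theta=(1-\rho)R/\gamma$. Conditionally on any value $x_t\in B$, the three terms of $\xi_t$ obey the following bounds.

- The first has norm at most $b$, and $b\le\theta/3$ for small $c_0$.
- The second has norm at most $2\|\bar Y-\mathbb E\bar Y\|/(hp_{\min})$, where $\bar Y$ is the batch mean of $Y_{x_t}$. The first coordinate of $\mathbb E\bar Y$ is $\hat p(x_t)\le C$. Apply Lemma 1 with $N=m$ and $s=hp_{\min}\theta/6$, which is at most $1$ for small $c_0$. This term then has second moment at most $C/(mh^{d+2})$, and its norm exceeds $\theta/3$ with probability at most $Ce^{-cmh^{d+2}}$.
- The third is Gaussian. Its second moment is $d\sigma^2/h^4$, and its norm exceeds $\theta/3$ with probability at most $2de^{-ch^4/\sigma^2}$.

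Averaging over $x_t$, and using $1/v_n\ge(\log n)/c_0$ with $c_0$ small, we obtain

$$
\mathbb E\|\xi_t\|^2\le C(b^2+v_n),\qquad \Pr(\|\xi_t\|>\theta)\le Ce^{-c/v_n}\le Cn^{-11}. \tag{10}
$$

**Runs with no large error.** Let $E$ be the event that $\|\xi_t\|\le\theta$ for all $t<T$. If $x_t\in B$, then (6) gives

$$
\|x_{t+1}-\mu\|\le\rho\|x_t-\mu\|+\gamma\|\xi_t\|.
$$

On $E$, the right side is at most $\rho R+\gamma\theta=R$. By induction the whole run stays in $B$ on $E$, and so

$$
\|x_T-\mu\|\mathbf 1_E\le\rho^TR+\gamma\sum_{t<T}\rho^{T-1-t}\|\xi_t\|.
$$

The triangle inequality in $L^2$ and (10) yield

$$
\mathbb E\big[\|x_T-\mu\|^2\mathbf 1_E\big]\le C(\rho^{2T}+b^2+v_n). \tag{11}
$$

**The remaining runs.** Because of clipping, every run satisfies

$$
\|x_T-\mu\|\le R+\gamma h^{-2}\sum_{t<T}(C_*+\|z_t\|).
$$

Since $h\le1$ and $v_n\le1$, we have $C_*/h^2\le Ch^{-d-2}\le Cn$ and $\sigma/h^2\le1$. With $T\le n$, this gives $\mathbb E\|x_T-\mu\|^4\le Cn^8$. By (10) and a union bound, $\Pr(E^c)\le Cn^{-10}$. The Cauchy–Schwarz inequality now gives

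$$
\mathbb E\big[\|x_T-\mu\|^2\mathbf 1_{E^c}\big]\le Cn^4n^{-5}\le Cv_n,
$$

where we used $v_n\ge1/n$. Adding this to (11) proves the theorem. ∎

### S.4 Proof of Proposition 4.2

On $\overline B(\mu_j,r_j)$, the function $\ell$ is concave with its maximum at $\mu_j$. Hence $p$ is nonincreasing along rays from $\mu_j$ within this ball. A change of variables gives

$$
\Pr(X_1\in B_j)=\frac12\int_{\|w\|\le r_j}p(\mu_j+2^{-1/d}w)\,dw\ge\frac{p_j}2.
$$

The Bernoulli pool thus misses $B_j$ with probability at most $(1-p_0p_j/2)^n$. The fixed-size pool consists of at least $np_0/2$ independent draws from $p$, so it misses $B_j$ with probability at most $(1-p_j/2)^{np_0/2}$. By (7), both bounds are at most $e^{-np_0p_j/4}\le(kn)^{-2}$. Summing over $j$ completes the proof. ∎

### S.5 Proof of Theorem 4.3

Since $n/m\ge1$, the logarithm in the denominator of $\sigma$ in (5) is at least $\varepsilon_{\rm iter}$. Using $m\ge n/\log n$ and then (8), we get

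$$
\frac{\sigma^2\log n}{h^4}\le\frac{C\mathcal L}{n^2\varepsilon^2h^{2d+2}}\le Ch^4,
\qquad
\frac1{mh^{d+2}}\le\frac{\log n}{nh^{d+2}}\le C\Big(\frac{\log n}n\Big)^{4/(d+6)}\le Ch^4.
$$

Thus $b_n^2+v_n\le Ch^4$. As $h\to0$, the same bounds show that $b_n\to0$ and $v_n\log n\to0$. The choice of $T$ gives $\rho^{2T}\le1/n\le Ch^4$, and $T\le n$ for large $n$.

For large $n$, Lemma 2 and Proposition 4.2 show that, with probability at least $1-(k+1)n^{-2}\ge1-n^{-1}$, all the events $\mathcal G_j(2^{-1/d}r_j,Cb_n)$ hold and $\mathcal I$ meets every $B_j$. On this event, Theorem 4.1 applies to every $x_0\in\mathcal I\cap B_j$ and gives

$$
\mathbb E\big[\|x_T-\mu_j\|^2\mid\mathcal X\big]\le Ch^4\le C\Big(\frac{\log n}n\Big)^{4/(d+6)}+\Big(\frac{C\mathcal L}{n^2\varepsilon^2}\Big)^{2/(d+3)}.\qquad∎
$$
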